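# A Worst-Case Comparison of Two-Index and Three-Index Flow Formulations for the Capacitated Location-Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contardo, Cordeau and Gendron asked whether valid inequalities can give two-index formulations of the capacitated location-routing problem bounds comparable to those of three-index formulations. We show that, in the worst case, simple inequalities cannot. We add to the two-index formulation *every* valid inequality whose coefficients on customer–customer edges are bounded integers, or are determined by a partition of the customers into a fixed number $k$ of sets. With $m$ facilities and unit demands, the resulting bound can be a factor $\Omega(m^{1/(k-1)})$ below the three-index bound, provided the latter caps vehicle capacity at facility capacity. Without this adjustment the factor can still be $\Omega(\log m)$. This happens with uncapacitated facilities, and also on a line when total capacity equals total demand and known three-index cuts are used. For metric costs we prove matching upper bounds on the integrality gap: $O(m)$ for unit demands (tight for $k=2$), $O(\log m)$ for unit demands when total capacity equals total demand, and $O(\log m)$ for uncapacitated facilities. The last bound becomes a constant in the Euclidean plane.

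**Keywords.** Location-routing, flow formulations, valid inequalities, integrality gap.

## 1 Introduction

An instance of the *Capacitated Location-Routing Problem* (CLRP) has a set $I$ of $m$ facilities, a set $J$ of customers and an unlimited fleet of vehicles of capacity $Q$. Opening facility $i$ costs $f_i$ and allows it to supply up to $b_i$ units. Customer $j$ requires $d_j$ units in a single visit. A route is a cycle through one open facility and customers of total demand at most $Q$. The goal is to serve all customers at minimum opening and travel cost.

Two-index formulations, introduced by Laporte et al. [17] and developed by Belenguer et al. [4], record which edges are used. Contardo et al. [8] added a third index that records the facility from which each edge is served. In their experiments this index reduced the root gap, for instance from 16.0% to 5.9% on a set of instances with uncapacitated facilities, but the linear programs took much longer to solve. They asked [8, Section 6] whether valid inequalities could give two-index formulations comparable bounds.

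Projecting the three-index relaxation does so trivially. The question is therefore whether it can be done with inequalities of the kind used in this literature, which have small coefficients or are defined by a few customer sets. Projection results are known for related problems [19, 3]. The strongest exact methods for the CLRP use set-partitioning formulations [1, 2], recently with cuts that cannot be written in edge variables [20]. We are not aware of a previous bound on the strength of all such two-index inequalities. The closest results in spirit are the comparison of inequality classes for the traveling salesman problem by Goemans [10], and the gaps of Kolliopoulos and Moysoglou [16] for strengthened facility location relaxations.

Worst-case guarantees have mainly been studied for algorithms. Harks et al. [13], building on Ravi and Sinha [22], obtained a constant factor for uncapacitated facilities. Carrasco Heine et al. [7] obtained one by slightly exceeding facility capacities. Zhao and Xiao [24] avoid this violation for splittable demands when $b_i\ge Q$ for all $i$.

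Our contributions are the following.

i. We give a general method for showing that a fractional point satisfies all valid inequalities with small coefficients or few customer sets. No description of these inequalities is needed.

ii. We use it to obtain the three separations in Table 1. The second persists when the two-index inequalities are added to the set-partitioning relaxation.

iii. We give two families of cut inequalities and prove the upper bounds in Table 1. These compare the two-index bound with the integer optimum, and no capacity is violated.

| Facility capacities | Three-index bound / two-index bound, on some instances | Optimum / two-index bound, on all instances |
|---|---|---|
| Arbitrary | $\Omega(m^{1/(k-1)})$, on a line† | $O(m)$, unit demands |
| Total capacity equals total demand | $\Omega(\log m)$, on a line‡ | $O(\log m)$, unit demands |
| Unlimited | $\Omega(\log m)$ | $O(\log m)$; $O(1)$ in the plane |

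Table 1: Results for metric costs, fixed $k\ge2$ and a fixed coefficient bound. †With $Q$ replaced by $\min\{Q,b_i\}$ in the three-index formulation. ‡With the facility-indexed capacity cuts of [8].

Section 2 recalls the formulations and Section 3 defines the inequalities. Section 4 presents the general method, Section 5 states the main theorems and Section 6 concludes. All proofs are in the Appendix.

## 2 Mathematical Formulations

Let $V=I\cup J$. Let $E$ contain all pairs of vertices except pairs of facilities, and let $E(J)$ contain the pairs of customers. For $U\subseteq V$, $\delta(U)$ is the set of edges with exactly one end in $U$. We write $d(U)$, $b(U)$ and $z(U)$ for sums over the customers or facilities in $U$.

Throughout, instances are feasible, $m\ge2$, $f\ge0$, and $d_j\le Q$ and $b_i$ are positive integers. Costs are *metric*: they come from a pseudometric $c$ on $V$. The optimal value is OPT. An instance is *balanced* if $b(I)=d(J)$, and *uncapacitated* if $b_i\ge d(J)$ for all $i$.

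### 2.1 The two-index formulation [4]

The binary variable $z_i$ indicates that facility $i$ is open, and $x_e$ that edge $e$ is used once. For $e\in\delta(I)$, $y_e$ indicates that $e$ is used twice. Put $\bar x_e=x_e+2y_e$, with $y_e=0$ on $E(J)$. The cost is

$$f\cdot z+c\cdot\bar x. \tag{1}$$

We do not list the constraints of [4], because they all belong to the class defined in Section 3.1.

### 2.2 The three-index formulation [8]

Facility $i$ has its own variables $x^i_e$ for $e\in E(J)\cup\delta(i)$, and $u_{ij}$ indicates that it serves customer $j$. Put $\bar x^i_{ij}=x^i_{ij}+2y_{ij}$, and $\bar x^i_e=x^i_e$ on $E(J)$. The linear relaxation minimizes (1), with $\bar x=\sum_i\bar x^i$ and all variables in $[0,1]$, subject to

$$\bar x^i(\delta(j))=2u_{ij}\qquad i\in I,\ j\in J, \tag{2}$$

$$\bar x^i(\delta(S))\ge\frac2Q\sum_{j\in S}d_ju_{ij}\qquad i\in I,\ S\subseteq J,\ |S|\ge2, \tag{3}$$

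$$\sum_{j}d_ju_{ij}\le b_iz_i,\qquad \sum_{i}u_{ij}=1,\qquad x^i_{ij}+y_{ij}\le u_{ij}\le z_i. \tag{4}$$

Its value is $Z_3$. Let $Z_3^{\rm cut}$ be the value after adding

$$\bar x^i(\delta(S))\ge2\qquad i\in I,\ S\subseteq J,\ d(S)>b(I\setminus\{i\}), \tag{5}$$

which follow from inequalities (50) of [8]. No route from $i$ carries more than $b_i$, so $Q$ may also be replaced by $\min\{Q,b_i\}$ in (3). This coefficient reduction is not made in [8], and we write $Z_3^{\rm red}$ for the value of (2)–(4) with it. All three values are at most OPT.

## 3 Valid Inequalities

### 3.1 Simple inequalities

A solution is *irreducible* if no two routes from the same facility have total load at most $Q$. With metric costs, some optimal solution is irreducible. We allow inequalities that hold only for such solutions, so as to include the facility degree constraints of [4].

Fix integers $k\ge2$ and $\Delta\ge1$. A linear inequality in $(x,y,z)$ is *simple* if all irreducible solutions satisfy it and it has one of the following forms.

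i. After multiplication by a positive number, its coefficients on $E(J)$ are integers in $[-\Delta,\Delta]$.

ii. There is a partition of $J$ into at most $k$ blocks such that the coefficient of $\{j,j'\}\in E(J)$ depends only on the blocks of $j$ and $j'$.

iii. It does not involve $z$, and it holds for all solutions of the instance obtained by removing the facility capacities.

In forms i and ii, the right-hand side and the coefficients of $z$, $y$ and the facility edges are arbitrary real numbers. Let $Z_2(k,\Delta)$ be the minimum of (1) subject to all simple inequalities. Then $Z_2(2,1)\le Z_2(k,\Delta)\le\mathrm{OPT}$.

**Remark.** With unit demands and $\Delta=2$, every two-index vehicle-flow inequality of [8] has one of these forms. Those inherited from vehicle routing have form iii. The path, facility capacity, facility degree, co-circuit, flow-assignment, lifted cover, location-routing comb and generalized large multistar inequalities have form i.

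### 3.2 Two families of cut inequalities

For $U\subseteq V$ and $O\subseteq I$ with $d(U)>b(U\cap O)$, consider

$$\bar x(\delta(U))\ \ge\ 2\left\lceil\frac{d(U)-b(U\cap O)}{Q}\right\rceil\bigl(1-z(U\setminus O)\bigr). \tag{6}$$

These resemble the effective facility capacity inequalities of [4, 8], but may contain many location variables instead of one.

For the second family, split each $b_i$ into $\lfloor b_i/Q\rfloor$ *lots* of size $Q$ and at most one smaller lot, all located at $i$. If $b(U)\ge d(U)$, let $X(U)$ be a minimum-cardinality set of lots located in $U$ with total size at least $b(U)-d(U)$, and put $\nu(U)=|X(U)|$. Otherwise put $X(U)=\emptyset$ and $\nu(U)=1$. Consider

$$\bar x(\delta(U))\ge2\nu(U)\qquad U\subseteq V. \tag{7}$$

**Proposition 3.1.** *Inequalities (6) are valid for every instance, and inequalities (7) are valid for every balanced instance. In these cases they are simple for $k=2$ and $\Delta=1$.*

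## 4 Points Satisfying All Simple Inequalities

A *clustered instance* is built on a finite metric space of *sites*. Site $p$ holds $m_p\ge1$ facilities and a pool $J_p$ of $N_p$ unit-demand customers. An edge costs the distance between the sites of its ends.

Let $H$ be a connected graph on the sites with edge weights $\kappa_e>0$, and put $\kappa_{pq}=0$ for non-edges. Define

$$x^*_{uv}=\begin{cases}2/N_p & u\text{ a facility at }p,\ v\in J_p,\\[2pt] 2\kappa_{pq}/(N_pN_q)& u\in J_p,\ v\in J_q,\ p\ne q,\\[2pt] \bigl(N_p-m_p-\sum_q\kappa_{pq}\bigr)\big/\binom{N_p}2 & u,v\in J_p,\end{cases} \tag{8}$$

and $x^*_{uv}=0$ otherwise. Informally, each facility runs one local route, and $\kappa_{pq}$ round trips join $p$ and $q$.

We compare $x^*$ with actual solutions described at the level of sites. A *$\sigma$-plan* consists of a set of open facilities and at most $m$ vehicles based at them. Each vehicle has a *home stop* at the site of its facility, and possibly one *remote stop* at another site. Each stop has an integer amount of at least $\sigma$, and the amounts at site $p$ sum to $N_p$. The load of a vehicle is the sum of its amounts. We require one of two conditions:

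- **(P1)** The loads satisfy the vehicle capacities, the facility capacities and irreducibility, even after each is changed by at most $\sigma$.
- **(P2)** The loads themselves satisfy these constraints, and the graph joining two vehicles whenever they stop at a common site is connected.

For a pseudometric $D$ on the sites, the *$D$-length* of a plan is the sum of $D(\text{home},\text{remote})$ over the vehicles with a remote stop. Call $D$ *coarse* if the relation $D(p,q)=0$ has at most $k$ classes, or if any two positive values of $D$ are within a factor $8\Delta$.

**Lemma 4.1.** *Given $m,k,\Delta,H$ and $\kappa$, there is an integer $\sigma$, polynomially bounded in $m,k,\Delta,\max_e\kappa_e$ and $1/\min_e\kappa_e$, with the following property. Consider a clustered instance with $m$ facilities such that $N_p\ge\sigma m_p$ and $Q\ge N_p+\sigma$ for all $p$, and let $z^*\in[0,1]^I$. Suppose that for every coarse $D$ there is a random $\sigma$-plan in which each facility $i$ is open with probability $z_i^*$, each facility has one vehicle in expectation, and*

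$$\mathbb E[D\text{-length}]\le\tfrac12\sum_{e\in H}\kappa_eD(e). \tag{9}$$

*Then $(x^*,0,z^*)$ satisfies every simple inequality. In particular,*

$$Z_2(k,\Delta)\le f\cdot z^*+2\sum_{e\in H}\kappa_ec_e .$$

In effect, a simple inequality measures travel only through a coarse pseudometric. We therefore look for instances that are expensive under $c$ but cheap under every coarse $D$.

## 5 Worst-Case Comparison

In each theorem, part (a) holds for all $k\ge2$ and $\Delta\ge1$, and the three-index bound in it is positive. Hidden constants are absolute.

### 5.1 Arbitrary facility capacities

A demand may be met by many small facilities nearby or by a few large ones far away. An inequality with $k$ blocks cannot price $k$ such alternatives at once.

**Theorem 5.1.** *(a) For infinitely many $m$ there is a unit-demand instance on a line, with $f=0$ and a number of customers polynomial in $m,k,\Delta$, such that*

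$$Z_3^{\rm red}\ \ge\ \min\left\{\frac{m^{1/(k-1)}}{32k},\ \frac{m}{256\Delta}\right\}Z_2(k,\Delta).$$

*(b) Every metric instance with unit demands satisfies $\mathrm{OPT}\le(20m+6)\,Z_2(2,1)$. Nonnegativity and (6) suffice for this bound.*

### 5.2 Balanced facility capacities

Without spare capacity, every facility must travel far enough to find demand for its whole supply. An aggregated flow lets one long route stand in for such trips at many scales.

**Theorem 5.2.** *(a) For every power of two $m\ge2$ there is a balanced unit-demand instance on a line, with $f=0$, such that*

$$Z_3^{\rm cut}\ \ge\ \frac{\log_2m}{5+4\ln(8k\Delta)}\,Z_2(k,\Delta).$$

*This remains true if the simple inequalities are added to the linear relaxation of the set-partitioning formulation whose columns are the routes of load at most $Q$.*

*(b) Every balanced metric instance with unit demands satisfies $\mathrm{OPT}\le O(\log m)\,Z_2(2,1)$. Nonnegativity, (6) and (7) suffice for this bound.*

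The ratio in (a) is unbounded even when $k$ and $\Delta$ grow as $m^{o(1)}$. For $k,\Delta\le m$ these instances have $m^{O(\log m)}$ customers.

### 5.3 Uncapacitated facilities

The last separation needs neither facility capacities nor additional three-index cuts. It adapts the flow–cut gap of expanders [18, 21].

**Theorem 5.3.** *(a) For infinitely many $m$ there is an uncapacitated metric instance with unit demands, and a number of customers polynomial in $m,k,\Delta$, such that*

$$Z_3\ \ge\ \Omega\!\left(\frac{\log m}{\Delta+\log k}\right)Z_2(k,\Delta).$$

*(b) Every uncapacitated metric instance, with arbitrary demands, satisfies $\mathrm{OPT}\le O(\log m)\,Z_2(2,1)$. In the Euclidean plane the factor is $O(1)$. Nonnegativity and (6) with $O=\emptyset$ suffice for these bounds.*

## 6 Concluding Remarks

For fixed $k$ and $\Delta$, no collection of simple inequalities keeps the two-index bound within a constant factor of the three-index bound on all metric instances. The worst-case loss is logarithmic in the uncapacitated case and in the balanced unit-demand case. For general unit-demand instances it is polynomial, measured against $Z_3^{\rm red}$.

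In the plane the loss is constant without facility capacities, whereas with them it is unbounded even on a line. This agrees with the observation in [8] that the third index pays off when facility capacities matter.

Some questions remain. For $k\ge3$, the two bounds of Theorem 5.1 do not match. The instances of Theorems 5.1(a) and 5.2(a) have $b_i<Q$, so for unit demands with all $b_i\ge Q$ we only place the worst-case loss between orders $\log m$ and $m$. We have not studied the separation of (6) and (7), or their effect on benchmark instances.

## A Proofs

### A.1 Preliminaries

We use three published results.

- **(T1)** [11] If a nonnegative edge vector $\xi$ has value at least 1 on every cut separating a given set of terminals, then for nonnegative costs some tree spanning the terminals costs at most twice the cost of $\xi$.
- **(T2)** [5, 21] For every metric $D$ on at most $k$ points there is a nonnegative combination $D'$ of cut pseudometrics with $D\le D'\le O(\log k)D$.
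- **(T3)** [14] For some constant $d_0$ and infinitely many $m$, there is a $d_0$-regular graph on $m$ vertices in which at least $|U|$ edges leave every vertex set $U$ with $|U|\le m/2$.

Suppose $\varphi:V\to[0,\infty)$ satisfies $|\varphi(u)-\varphi(v)|\le c_{uv}$. An edge $e$ lies in $\delta(\{\varphi>r\})$ for an interval of values $r$ of length at most $c_e$. Hence every $\xi\ge0$ satisfies

$$c\cdot\xi\ge\int_0^\infty\xi(\delta(\{\varphi>r\}))\,dr. \tag{10}$$

Take $\varphi=c(i,\cdot)$ and $\xi=\bar x^i$. In a clustered instance with pools of size at least two, (3) then gives the radial bound of [12]:

$$c\cdot\bar x^i\ge\frac2Q\sum_jd_jc_{ij}u_{ij}. \tag{11}$$

For $Z_3^{\rm red}$, the same holds with $\min\{Q,b_i\}$ in place of $Q$.

We also need the random partitions of [6, 9], with facilities as centers. Order $I$ uniformly at random. Independently, for each $t\in\mathbb Z$, draw $r_t$ uniformly from $[2^t,2^{t+1}]$. The *$t$-label* of a vertex is the first facility within distance $r_t$ of it, or "none". The class labeled "none" contains no facility, and every other class has diameter at most $2^{t+2}$.

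**Lemma A.1.** *For all $u,v\in V$,*
$$\sum_t2^t\Pr[u,v\text{ have different $t$-labels}]\le(1+\ln m)\,c_{uv}.$$

**Proof.** Number the facilities $i_1,\dots,i_m$ by nondecreasing distance from $\{u,v\}$. If the labels differ, the first facility in the random order that reaches $u$ or $v$ reaches only one of them. For this to be $i_l$, the radius $r_t$ must lie between $c(i_l,u)$ and $c(i_l,v)$, and $i_l$ must precede $i_1,\dots,i_{l-1}$. The probabilities of the first event, weighted by $2^t$, sum to at most $c_{uv}$. The second event is independent of the first and has probability $1/l$. Sum over $l$. □

**Proof of Proposition 3.1.** If a facility of $U\setminus O$ is open, the right-hand side of (6) is nonpositive. Otherwise, routes based outside $U$ deliver at least $d(U)-b(U\cap O)$ units in $U$, and each of them crosses $\delta(U)$ at least twice.

For (7), if $b(U)<d(U)$ then some route must enter $U$. Otherwise, since each facility of a balanced instance delivers exactly $b_i$, the routes based in $U$ that leave $U$ carry at least $b(U)-d(U)$ units. Any $s$ routes from $i$ carry at most $\min\{b_i,sQ\}$, which is the total size of at most $s$ lots of $i$. So at least $\nu(U)$ routes leave $U$.

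In both families, the coefficients on $E(J)$ form the incidence vector of a cut. □

### A.2 Proof of Lemma 4.1

Define

$$R=m^2+\sum_{e\in H}\lceil\kappa_e\rceil,\qquad K=4m(2R+1),\qquad \theta=\min\Big\{\frac1{8\Delta+2},\frac1{4k^4}\Big\},\qquad \eta=\min\Big\{1,\frac{\min_e\kappa_e}{2m}\Big\},$$

$$M=\Big\lceil\frac2\theta\ln\frac K\eta\Big\rceil,\qquad \lambda=2KM,\qquad \sigma=\max\Big\{(2R+1)\lambda,\ \frac{32KM}\theta\Big\}.$$

To *merge* two disjoint cycles, choose customer–customer edges $uu'$ and $vv'$, one in each, and replace them by $uv$ and $u'v'$. The result is a single cycle. We build cycles on *positions*, $N_p$ of them at site $p$, and fill these positions with $J_p$ by independent uniform permutations.

**Step 1: form iii.** Give each facility one route within its own site, with at least $2R$ customers. For each $e\in H$, set aside $\lfloor\kappa_e\rfloor$ or $\lceil\kappa_e\rceil$ three-customer cycles, $\kappa_e$ in expectation. Each lies at one end of $e$ and is merged into a route at the other end. The pools are large enough because $\sigma\ge5R$, and no load exceeds $N_p+3R\le Q$. This gives a random solution of the instance without facility capacities.

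A merge between $p$ and $q$ removes one edge inside each pool and adds two edges between the pools. By symmetry, the expected edge vector is therefore (8), whatever the sizes of the cycles. So $(x^*,0,z^*)$ satisfies all inequalities of form iii.

**Step 2: a coarse pseudometric.** Now fix a simple inequality $a\cdot x+a'\cdot y+g\cdot z\ge\beta$ of form i or ii, scaled as in the definition. All solutions constructed below have $y=0$.

Let $\bar a_{pq}$ be the average of $a_{uv}$ over distinct $u\in J_p$ and $v\in J_q$. Let $\bar a_i$ be the average of $a_{ij}$ over the pool at the site of facility $i$. A merge at fixed positions of sites $p$ and $q$ changes the left-hand side by the *increment*

$$Y_{pq}=a_{uv}+a_{u'v'}-a_{uu'}-a_{vv'},\qquad \mathbb E\,Y_{pq}=\mu_{pq}:=2\bar a_{pq}-\bar a_{pp}-\bar a_{qq}.$$

Note that $\mu_{pp}=0$. By (8),

$$a\cdot x^*+g\cdot z^*=B^*+\sum_{e\in H}\kappa_e\mu_e,\qquad B^*:=g\cdot z^*+2\sum_i\bar a_i+\sum_p(N_p-m_p)\bar a_{pp}. \tag{12}$$

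Call a pair $p\ne q$ *free* if $\Pr[Y_{pq}\le0]\ge\theta$. Give it length $0$ if it is free, and length $\mu_{pq}^+=\max\{\mu_{pq},0\}$ otherwise. Let $D$ be the shortest-path pseudometric on the complete graph of sites, so that $D(p,q)\le\mu^+_{pq}$. We claim that $D$ is coarse.

In form i, $Y_{pq}$ is an integer in $[-4\Delta,4\Delta]$. A pair that is not free therefore has
$$\mu_{pq}\ge1-(4\Delta+1)\Pr[Y_{pq}\le0]>1/2.$$
So all positive values of $D$ lie in $(1/2,4\Delta]$.

In form ii, choose for each site a block that is most frequent in its pool. Since $N_p\ge2k$, two distinct random customers of the pool both lie in that block with probability at least $1/(2k^2)$. If $p$ and $q$ choose the same block, then with probability at least $1/(4k^4)$ all four customers lie in it, and $Y_{pq}=0$. The pair is then free, so $D$ has at most $k$ classes.

**Step 3: turning a plan into solutions.** Fix a $\sigma$-plan in which facility $i$ has $t_i$ vehicles and $z$ indicates the open facilities. Divide the positions of each stop into $2R$ *spare cycles* of $\lambda$ positions and one *main cycle* of at least $\lambda$ positions. The main cycle of a home stop also passes through the facility. On this system of cycles, the left-hand side has expectation

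$$B=g\cdot z+2\sum_it_i\bar a_i+\sum_p\Big(N_p-\sum_{i\text{ at }p}t_i\Big)\bar a_{pp}.$$

Suppose each vehicle with a remote stop is given a simple path of sites from its home stop to its remote stop. The corresponding *wiring* consists of the following merges.

1. For each such vehicle, form a chain consisting of its home main cycle, one spare cycle at each inner site of the path, and its remote main cycle. Merge consecutive cycles of the chain.
2. For each $e\in H$ with $\mu_e<0$, merge $\lceil\kappa_e\rceil$ spare cycles at one end of $e$ with a main cycle at the other end.
3. Merge every remaining spare cycle with a main cycle at its own site, as specified next.

Rules 1 and 2 use at most $R$ spare cycles, which we choose to be distinct. Under (P1), rule 3 returns each remaining spare cycle to its own stop. Each load then changes by at most $R\lambda\le\sigma$.

Under (P2) we restore the loads exactly. Whenever vehicle $v$ has received a spare cycle of $v'$ under rule 1 or 2, take a simple path from $v$ to $v'$ in the graph of (P2). Each vehicle on it passes one spare cycle to the next, at a site where both stop. No stop gives away more than $2R$ cycles in total. The other spare cycles return to their own stops.

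The merges form a forest on the cycles, with exactly one home main cycle in each tree. If they use disjoint edges, they produce an irreducible feasible solution, however the positions are filled.

Let wiring 0 use paths of $H$, and let wiring 1 use shortest paths for the lengths of Step 2. Together they have at most $K$ merges. For each merge reserve $M$ *options*, each consisting of one customer–customer edge on each of its two cycles. Since $\lambda=2KM$, all reserved edges can be chosen with distinct ends. A merge of wiring 1 is *free* if it comes from rule 1 and joins a free pair of sites. All other merges, in both wirings, use their first option.

**Step 4: eliminating the free merges.** Let $T_0$ be the left-hand side on the solution given by wiring 0. Let $T_1$ be the left-hand side on the unmerged system, plus the increments of the merges of wiring 1 that are not free. Put
$$\Gamma=\sum_{e\in H:\ \mu_e<0}\kappa_e\mu_e.$$
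Rule 2 contributes at most $\Gamma$ in expectation, and rule 3 contributes zero. Hence

$$\mathbb E\,T_0\le B+\Gamma+m\sum_{e\in H}\mu_e^+,\qquad \mathbb E\,T_1\le B+\Gamma+(D\text{-length}). \tag{13}$$

Let $\mathcal F$ be the event that some free merge has a positive increment in all its options. We always have $\beta\le T_0$. Outside $\mathcal F$ we also have $\beta\le T_1$, by choosing a nonpositive option for each free merge. With $W=T_0-T_1=W^+-W^-$, this gives

$$\beta-T_1\le\mathbf 1_{\mathcal F}W^+-W^-. \tag{14}$$

The variable $W$ depends only on the customers in the options of merges that are not free. Condition on these customers, and reveal the options of a given free merge one at a time. At most $4KM$ customers are ever revealed. The next option is distributed as an unconditioned option that is required to avoid the revealed customers. An unconditioned option meets them with probability at most $4\cdot4KM/\sigma\le\theta/2$. So each option is nonpositive with conditional probability at least $\theta/2$, and

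$$\Pr[\mathcal F\mid W]\le K(1-\theta/2)^M\le\eta.$$

Taking expectations in (14) gives $\beta-\mathbb E\,T_1\le\eta\,\mathbb E\,W^+-\mathbb E\,W^-\le\eta\,\mathbb E\,W$. By (13) and the choice of $\eta$,

$$\beta\le(1-\eta)\,\mathbb E\,T_1+\eta\,\mathbb E\,T_0\le B+\Gamma+(D\text{-length})+\tfrac12\sum_{e\in H}\kappa_e\mu_e^+.$$

Finally, average over the random plan that the hypothesis provides for $D$. The mean of $B$ is $B^*$. By (9), the mean $D$-length is at most $\frac12\sum_e\kappa_e\mu_e^+$. Thus $\beta\le B^*+\sum_e\kappa_e\mu_e$, and (12) shows that $(x^*,0,z^*)$ satisfies the inequality. Its cost follows from (8). □

### A.3 The lower bounds

In each construction, $H$ and $\kappa$ are fixed first, and $\sigma$ is then given by Lemma 4.1.

**Proof of Theorem 5.1(a).** Let $\tau\ge2$ be an integer. Place sites $0,1,\dots,k$ at coordinates $0,\tau,\dots,\tau^k$. Put $m_0=1$ and $m_s=\tau^{k-s}$ for $s\ge1$, so that $\tau^{k-1}<m\le2\tau^{k-1}$. Let $H$ be the path through the sites. Edge $\{s-1,s\}$ has weight $2m_s/\tau$, increased by $16\Delta$ when $s=1$.

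Put $A=2\sigma\tau^{k-1}$, $N_0=A+\sigma$, $N_s=\sigma m_s$ for $s\ge1$, and $Q=|J|$. The facility at site 0 has capacity $2\sigma$. Each facility at site $s\ge1$ has capacity $A/m_s+2\sigma\le2A/m_s$.

*Three-index bound.* At least $A-\sigma\ge A/2$ units of $J_0$ are assigned to other sites. By (11) with the reduced coefficient, a unit assigned to site $s$ costs at least $\tau^sm_s/A=\tau^k/A$. Hence $Z_3^{\rm red}\ge\tau^k/2$.

*Two-index bound.* Let $z^*=\mathbf 1$. For $s\ge1$, plan $s$ opens every facility and gives it one vehicle with home amount $\sigma$. Each vehicle of site $s$ also has a remote stop of amount $A/m_s$ at site 0. This plan satisfies (P1) and has $D$-length $m_sD(0,s)$.

If $D$ has at most $k$ classes, then $D(s,s')=0$ for some $s<s'$. Plan $s'$ then has $D$-length
$$m_{s'}D(0,s)\le\sum_{t=1}^s\frac{m_t}\tau D(t-1,t).$$
If $D$ is coarse in the other sense, then either $D(0,1)=0$ and plan 1 has length zero, or plan $k$ has length $D(0,k)\le8\Delta D(0,1)$. So (9) holds in all cases, and
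$$Z_2(k,\Delta)\le4k\tau^{k-1}+32\Delta\tau.$$
The ratio of the two bounds is at least $\min\{\tau/(16k),\ \tau^{k-1}/(128\Delta)\}$, and $\tau^{k-1}\ge m/2$. □

**Proof of Theorem 5.2(a).** Let $m=2^n$, and place sites at $1,\dots,m$ with one facility each. Give each pair $\{p,p+1\}$ the weight $\kappa_0=2+2\ln(8k\Delta)$. Then add $1/m$ to the weight of $\{p,m\}$ for every $p<m$.

The *level* $h(p)$ is the exponent of the largest power of 2 dividing $p$. Put $N_p=\sigma(4m^2)^{h(p)+1}$ and $Q=|J|$. For $p<m$, put $\varepsilon_p=N_p/(4m)$ and $b_p=N_p+\varepsilon_p$. Finally put $b_m=N_m-\sum_{p<m}\varepsilon_p\ge3N_m/4$. The instance is balanced.

*Three-index bound.* Let $p<m$ and $0\le r<2^{h(p)}$, and let $S$ consist of the customers farther than $r$ from $p$. Every other site within distance $r$ of $p$ has a lower level, hence at most $\varepsilon_p/m$ customers. So $|J\setminus S|<b_p$, which means $d(S)>b(I\setminus\{p\})$. By (5) and (10), $c\cdot\bar x^p\ge2^{h(p)+1}$. There are $2^{n-1-h}$ sites of each level $h<n$, so $Z_3^{\rm cut}\ge mn$.

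*Two-index bound.* Let $z^*=\mathbf 1$ and let $D$ be coarse. Order the sites by nonincreasing level, so that $m$ comes first. For $p<m$, let $\pi(p)$ be a $D$-nearest earlier site. This defines a tree rooted at $m$. Let $A_p$ be the sum of $\varepsilon_q$ over the subtree of $p$, including $p$. Levels in this subtree are at most $h(p)$, so $A_p\le N_p/4$.

Vehicle $p<m$ has amount $A_p$ at $\pi(p)$ and amount $b_p-A_p$ at home. Vehicle $m$ has amount $b_m$ at home. All amounts are at least $\sigma$, they sum to $N_p$ at each site $p$, and (P2) holds.

We bound the $D$-length as in the analysis of the greedy online Steiner tree [15]. Put $W=\sum_{p<m}D(p,p+1)$ and $g_p=D(p,\pi(p))$. For $r>0$, the sites with $g_p\ge r$, together with $m$, are pairwise at $D$-distance at least $r$. Following the line shows that at most $W/r$ sites have $g_p\ge r$.

If $D$ has at most $k$ classes, fewer than $k$ of the $g_p$ are positive. The $l$-th largest is at most $W/l$, so $\sum g_p\le(1+\ln k)W$. If instead the positive values lie in $[r_0,8\Delta r_0]$, then
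$$\sum_pg_p\le r_0\cdot\frac W{r_0}+\int_{r_0}^{8\Delta r_0}\frac Wr\,dr=(1+\ln8\Delta)W.$$
Thus (9) holds, and $Z_2(k,\Delta)\le(2\kappa_0+1)(m-1)$. This gives the stated ratio.

*Set partitioning.* Modify the random solution in Step 1 of the proof of Lemma 4.1. Place each cycle that accounts for a weight $\kappa_0$ at a uniformly random end of its edge. These cycles then leave the expected loads unchanged. Place the cycle that accounts for the weight $1/m$ on $\{p,m\}$ at site $m$, and give it $m\varepsilon_p$ customers. Together these cycles need at most $N_m/(16m)$ customers.

The expected edge vector is still $x^*$, every route has load at most $Q$, and each facility $p$ has one route, of expected load $b_p$. The route probabilities are therefore a feasible solution of the set-partitioning relaxation, with edge vector $x^*$. □

**Proof of Theorem 5.3(a).** Let $H$ be a graph from (T3), with its shortest-path metric and one facility per site.

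Every coarse $D$ admits a nonnegative combination $D'$ of cut pseudometrics with $D\le D'\le\gamma D$, where $\gamma=O(\Delta+\log k)$. For at most $k$ classes this is (T2). Otherwise take the uniform metric on the classes, scaled by $\max D$. Give every edge of $H$ the weight $4\gamma$. All pools have size $N=4m\sigma$. Put $Q=3N/2$, $f_i=m$ and $b_i=|J|$.

*Three-index bound.* If $z(I)\ge\log m$, the opening cost is at least $m\log m$. Otherwise let $r=\lfloor\frac12\log_{d_0}m\rfloor$. A ball of radius $r$ has at most $d_0\sqrt m$ sites. Since $u_{ij}\le z_i$, at most $Nd_0\sqrt m\log m$ units are assigned within distance $r$. For large $m$ this is at most $Nm/2$, and (11) gives a travel cost of at least $2rm/3$. Hence $Z_3=\Omega(m\log m)$.

*Two-index bound.* Open only the facility at a uniformly random site $p$, and give it $m$ vehicles. For each $q\ne p$, one vehicle has amount $\sigma$ at home and amount $N$ at $q$. The last vehicle has amount $N-(m-1)\sigma$ at home. All loads lie in $(Q/2,Q]$, so (P2) holds. Each facility is open with probability $z_i^*=1/m$ and has one vehicle in expectation.

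The expected $D$-length is $\frac1m\sum_{p,q}D(p,q)$, summed over ordered pairs. For the cut pseudometric of a set $U$ with $|U|\le m/2$, this is at most $2|U|$, and so at most twice the number of edges of $H$ leaving $U$. Applying this to $D'$ bounds the expected $D$-length by $2\gamma\sum_{e\in H}D(e)$, which is (9). Hence $Z_2(k,\Delta)\le m+4\gamma d_0m$. □

### A.4 The upper bounds

Let $(x,y,z)\ge0$ satisfy the inequalities named in the theorem, and put $L=c\cdot\bar x$. We construct an integer solution of the required cost.

By (6), $\bar x(\delta(S))\ge2$ for every nonempty $S\subseteq J$. Applying (T1) with $I$ contracted gives a forest $F$ of cost at most $L$ that covers $J$ and has one facility in each tree. We repeatedly use doubling and shortcutting: a connected graph containing a facility and some customers yields a route through them of at most twice its cost.

**Proof of Theorem 5.1(b).** Open $O=\{i:z_i\ge1/(2m)\}$, at cost at most $2m\,f\cdot z$. Since $z(I\setminus O)\le1/2$, (6) gives

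$$\bar x(\delta(U))\ge\lceil(d(U)-b(U\cap O))/Q\rceil\qquad U\subseteq V. \tag{15}$$

By the max-flow min-cut theorem, all demand can be sent to $O$ within the facility capacities, using edge capacities $Q\bar x$. By the triangle inequality and the integrality of the transportation problem, there is a feasible assignment of customers to $O$ of total distance at most $QL$.

There is also a feasible assignment that uses only pairs at distance at most $L$. Otherwise, by Hall's theorem, some $S\subseteq J$ has less than $|S|$ open capacity within distance $L$, and hence within some distance $L'>L$. For each $r\le L'$, (15) gives value at least 1 to the cut around the vertices within distance $r$ of $S$. Then (10) gives $L\ge L'$, a contradiction.

The first assignment has at most $Q$ pairs longer than $L$. Delete them, and complete the assignment along augmenting paths that use only pairs of length at most $L$. Each path adds at most $m$ pairs. The resulting assignment has all distances at most $L$ and total distance at most $(m+1)QL$.

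Turn each tree of $F$ into a path through its customers. These paths have total length at most $2L$. Cut them into pieces of $Q$ customers, with at most $m$ smaller pieces. For a piece $P$, let $c(i,P)$ be the distance from $i$ to its nearest customer.

Consider the transportation problem from the pieces to $O$, with unit costs $c(i,P)$ and only pairs with $c(i,P)\le L$ allowed. It has an integral solution of cost at most $(m+1)QL$ whose support is a forest. Each positive entry gives a route of cost at most $2c(i,P)+2\,\mathrm{length}(P)\le6L$.

The entries equal to $Q$ cost at most $2(m+1)L+4L$ in total. Since the support is a forest, at most $2(m-1)$ entries belong to split pieces. At most $m$ further entries belong to small pieces. The travel cost is thus at most $(2m+6)L+3m\cdot6L=(20m+6)L$. □

**Proof of Theorem 5.2(b).** Inequality (6) with $U=V$ and $O=I\setminus\{i\}$ gives $z_i\ge1$, so we may open all facilities. We build one route for each lot.

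*A hierarchy.* The root cluster $V$ has a level $t_0$ with $2^{t_0}\ge\operatorname{diam}V$. A cluster is a leaf if it has diameter zero or contains no facility. Any other cluster, of level $t$, is split by $(t-3)$-labels into children of level $t-3$. A cluster of level $t$ that contains a facility has diameter at most $2^{t+2}$, so the process ends.

Give a cluster $C$ of level $t$ the weight $w(C)=2^{t+5}$, which bounds the diameter of its parent. Put $\Phi(e)=\sum_{C:\,e\in\delta(C)}w(C)$. If the ends of $e$ first lie in different clusters at level $t$, then $\Phi(e)\le2\cdot\frac87\cdot2^{t+5}$. Lemma A.1 therefore gives

$$\mathbb E\,\Phi(e)=O(\log m)\,c_e. \tag{16}$$

*Distributing the lots.* From the root downward, we fix the integer amount that each lot delivers in each cluster $C$, so that these amounts sum to $d(C)$. Every lot delivers its full size in $V$. A lot is *active* in $C$ if it is located outside $C$ and delivers in $C$, or is located in $C$ and does not deliver its full size there. Let $A(C)$ be the set of such lots. Then $A(V)=\emptyset$.

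Let $C$ have children $C'$, and put
$$T=A(C)\cup\bigcup_{C'}X(C'),\qquad s=|A(C)|+\sum_{C'}\nu(C'),$$
so that $|T|\le s$. Each lot that is located in a child $C'$ and is not in $T$ delivers its full size in $C'$. By the definition of $X(C')$, these deliveries total at most $d(C')$.

The remaining demands of the children sum to the amount that the lots of $T$ deliver in $C$. A child with remaining demand either has $\nu(C')\ge1$ or contains a lot of $A(C)$, so there are at most $s$ such children. The north-west corner rule meets these demands with at most $2s$ positive lot–child pairs. Only lots of $T$ can be active in a child. Counting separately those located inside and outside the child gives
$$\sum_{C'}|A(C')|\le3s.$$

Multiply by $w(C')=w(C)/8$ and sum over all non-leaf clusters $C$. This gives $\sum_C w(C)|A(C)|\le\frac38\sum_C w(C)|A(C)|+3\sum_C w(C)\nu(C)$. With (7),

$$\sum_Cw(C)|A(C)|\le5\sum_Cw(C)\nu(C)\le\tfrac52\sum_e\Phi(e)\bar x_e. \tag{17}$$

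*Building the routes.* Choose a representative vertex in each cluster. The link from the representative of $C$ to that of its parent costs at most $w(C)$. Each lot uses these links to connect the leaf of its facility to the leaves where it delivers. It needs the link of $C$ only if it is active in $C$. Travel is free inside leaves of diameter zero, and these include all leaves that contain a facility.

Let $C$ be a leaf without facilities. Each component of $F$ inside $C$ is incident to an edge of $F\cap\delta(C)$. So $C$ has a spanning tree that costs at most the part of $F$ inside $C$ plus $w(C)|F\cap\delta(C)|$. Turn this tree into a path, and divide the path into consecutive pieces for the lots that deliver in $C$. These lots are active in $C$, and each joins its piece to the representative at cost at most $w(C)$.

After doubling and shortcutting, each lot has a route whose load is its size, so all capacities hold. The travel cost is
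$$O\Big(\sum_Cw(C)|A(C)|+c(F)+\sum_{e\in F}\Phi(e)\Big).$$
By (16) and (17), its expectation is $O(\log m)L$. □

**Proof of Theorem 5.3(b).** We combine a Steiner tree with a facility location solution, as in [22, 13]. With $U=V$, (6) gives $z(I)\ge1$. For $v\in V$, let $\rho_v$ be the least radius of a closed ball around $v$ whose facilities have $z$-value at least $1/2$. Put $\Psi=\frac1Q\sum_jd_j\rho_j$. We first show

$$\mathrm{OPT}=O(f\cdot z+L+\Psi). \tag{18}$$

Add a root joined to each facility $i$ by an edge of cost $f_i$. By (6), the vector $(\bar x/2,z)$ has value at least 1 on every cut that separates the root from a customer. By (T1), some tree of cost at most $L+2f\cdot z$ spans the root and $J$. Open the facilities adjacent to the root, and delete the root.

Next apply the filtering of [23]. Scan the customers by nondecreasing $\rho_j$, and keep the ball of radius $\rho_j$ around $j$ if it shares no facility with a ball already kept. Open the cheapest facility in each kept ball. This costs at most $2f\cdot z$ and puts an open facility within $3\rho_j$ of each customer $j$.

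Turn each component of the tree into a tour starting at its open facility. Cut the tour greedily into maximal consecutive segments $P_1,P_2,\dots$ of demand at most $Q$, and serve $P_1$ from that facility. For $l\ge2$ we have $d(P_{l-1}\cup P_l)>Q$. So some customer of this union lies within $\frac3Q\sum_{j\in P_{l-1}\cup P_l}d_j\rho_j$ of an open facility. Serve $P_l$ from that facility, using the stretch of the tour through $P_{l-1}\cup P_l$. The routes cost at most five times the tours plus $12\Psi$, which proves (18).

It remains to bound $\Psi$. Let $J_t=\{j:2^{t+2}<\rho_j\le2^{t+3}\}$. A $t$-label class $U$ containing some $j\in J_t$ either has diameter less than $\rho_j$ or contains no facility. Hence $z(U)<1/2$, and (6) gives $\bar x(\delta(U))\ge d(U)/Q$. Each edge leaves at most two classes, so by Lemma A.1,

$$\Psi\le\sum_t2^{t+3}\frac{d(J_t)}Q\le\sum_t2^{t+4}\sum_e\bar x_e\Pr[\text{the ends of $e$ have different $t$-labels}]\le16(1+\ln m)L.$$

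In the plane, replace the $t$-label classes by the cells of a randomly shifted square grid of cell diameter $2^{t+1}$. The ends of $e$ lie in different cells with probability at most $c_e/2^t$. Apply (6) only to the cells that meet $J_t$, which again have $z(U)<1/2$. Since $\rho$ is 1-Lipschitz, a vertex $v$ in such a cell satisfies $2^{t+1}<\rho_v\le5\cdot2^{t+1}$, and this holds for at most three values of $t$. Each edge is therefore counted for at most six pairs consisting of an end and a scale. Each such pair contributes at most $8c_e\bar x_e$ in expectation. Thus $\Psi\le48L$. □
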